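# End Cuts and the Oracle Property: The Critical Penalty of Logistic Threshold Regression with Independent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FILTER method of Lin et al. (2022) cuts each covariate by CART and fits a penalized logistic regression to the resulting indicators. With CART cuts, its guarantees require a penalty larger than $n^{-1/4}$. We find how small the penalty can be. We assume independent continuous covariates, one cut per covariate, a fixed regression function, and $q$ irrelevant variables with $\log q=o(n)$. As in FILTER, the indicators are not rescaled. For Gini and entropy cuts we determine the smallest penalty that selects the true model, including its constant. CART tends to cut irrelevant variables near their ends, and this makes the plain $\ell_1$ penalty act like an adaptive one. As a result, the estimator can be tuned to have the oracle property if and only if $q=o(\log n/\log\log\log n)$. The lower bound covers all data-dependent penalties. When the cuts maximize the gain ratio instead, the necessary and sufficient condition is $\log q=o(\sqrt n)$.

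## 1 Introduction

Risk scores are often built in two steps. Each continuous feature is discretized with the help of the response, and a sparse regression is then fitted to the indicators. Lin et al. (2022) analyze such a procedure, called FILTER, in which marginal CART splits (Breiman et al., 1984) are followed by a fusion penalized logistic regression. Their Theorem 1 gives sign consistency and a coefficient error proportional to the penalty $\lambda$. With CART cuts, their Condition 6 and Theorem 6 require $\lambda\gtrsim\max\{\sqrt{\log p/n},\,n^{-1/4+\delta}\}$ for some $\delta>0$. Separately, their Theorem 5 records that CART cuts irrelevant variables near the ends of their ranges. Their selection theorem makes no use of this end-cut preference.

In this paper we show that end-cut preference decides how far the selection theorem can be improved. With one cut per covariate, the fusion penalty is the Lasso penalty. For a fixed nondegenerate design with an irrelevant column, the Lasso cannot select consistently when $\lambda=O(n^{-1/2})$ (Zou, 2006). The oracle property is therefore usually obtained from concave or reweighted penalties (Fan and Li, 2001; Zou, 2006). An end cut, however, produces an almost constant column, and an unweighted penalty treats such a column harshly. The first step of FILTER thus supplies adaptive weights of its own.

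We make three contributions, all for independent covariates, one cut per covariate and a fixed regression function.

1. For Gini and entropy cuts, we find the critical penalty for exact selection up to a factor $1+o_P(1)$, whenever the number $q$ of irrelevant variables satisfies $\log q=o(n)$.
2. We show that the oracle property is attainable exactly when $q=o(\log n/\log\log\log n)$, and we find the success probability at the boundary.
3. We show that cutting by the gain ratio (Quinlan, 1993) moves this boundary to $\log q=o(\sqrt n)$.

End-cut preference was studied by Breiman et al. (1984) and Ishwaran (2015). Cattaneo et al. (2022, 2025) bound from below the probability of highly unbalanced splits and deduce that trees can be inaccurate pointwise. Xu et al. (2026) treat end cuts under weak signals. We need the probability of the opposite event, a nearly balanced split. This probability tends to zero, so it must be known with small relative error. Our proof uses the Ornstein–Uhlenbeck approximation of Darling and Erdős (1956; see Csörgő and Horváth, 1997) and the near-uniformity of the location of a stationary supremum (Samorodnitsky and Shen, 2012). Penalized fits on a preassigned grid of cuts are studied by Alaya et al. (2019). To our knowledge, no earlier work finds the critical penalty after supervised cutting, or derives an oracle property from end cuts.

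Section 2 states the results on selection and estimation. Section 3 gives the law of the CART cut and treats the gain ratio. Section 4 concludes. All proofs are in the supplementary material that follows it.

## 2 Methodology and Theoretical Properties

### 2.1 The logistic threshold regression model

We observe $n$ independent copies of $(X,y)\in\mathbb R^p\times\{0,1\}$, where $\mu=\mathbb P(y=1\mid X)$ satisfies
$$
\operatorname{logit}\mu=\beta_0^*+\sum_{j\in S}\beta_j^*\,\mathbb I\{X_j\ge t_j^*\},\qquad S=\{1,\dots,p_0\}.
$$
The variables in $S$ are called associated, and the other $q=p-p_0$ are non-associated.

**Condition 1 (Independence).** $X_1,\dots,X_p$ are independent and have continuous distribution functions.

**Condition 2 (Fixed signal).** The number $p_0\ge1$ and the law of $(X_S,y)$ do not depend on $n$. For $j\in S$, $\beta_j^*\ne0$ and $0<\mathbb P(X_j\ge t_j^*)<1$.

**Condition 3 (Dimension).** $q=q_n\ge1$ and $\log q=o(n)$.

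The one-cut model with independent covariates is the setting in which Lin et al. (2022, Section 3) analyze CART. Put
$$
\pi=\mathbb E\mu,\quad \sigma^2=\pi(1-\pi),\quad v=\mathbb E[\mu(1-\mu)],\quad \kappa=\sqrt v/\sigma,\quad \kappa'=\sqrt{1-\kappa^2}.
$$
Since $\sigma^2=v+\operatorname{Var}\mu$, we have $0<\kappa<1$. Let $z^*=(1,(\mathbb I\{X_j\ge t_j^*\})_{j\in S})$ and $\mathcal I=\mathbb E[\mu(1-\mu)z^*z^{*\top}]$. Let $\varsigma=(0,(\operatorname{sign}\beta_j^*)_{j\in S})$. Denote by $\hat\beta^{\rm or}$ the maximum likelihood estimator that knows $S$ and the true cuts. Vectors indexed by $\{0\}\cup S$ are padded with zeros when needed.

### 2.2 The FILTER estimator and its critical penalty

For $1\le k<n$, separate the $k$ observations with the smallest values of $X_j$ from the rest. If the two groups have mean responses $\bar y_{\rm L}$ and $\bar y_{\rm R}$, the impurity decrease is
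$$
D_{jk}=\phi(\bar y)-\tfrac kn\phi(\bar y_{\rm L})-\tfrac{n-k}n\phi(\bar y_{\rm R}).
$$
Here $\phi$ is the Gini impurity $2t(1-t)$ or the entropy $H(t)=-t\log t-(1-t)\log(1-t)$. Let $\hat k_j$ be the smallest maximizer of $D_{jk}$, and let $\hat Z_{ij}$ indicate that $X_{ij}$ has rank above $\hat k_j$. A *solution at* $\lambda>0$ is a minimizer $\hat\beta(\lambda)$ of
$$
\frac1n\sum_{i=1}^n\{\log(1+e^{\eta_i})-y_i\eta_i\}+\lambda\sum_{j=1}^p|\beta_j|,\qquad \eta_i=\beta_0+\sum_{j=1}^p\beta_j\hat Z_{ij}. \tag{1}
$$
This is the FILTER objective on the logit scale, with an unpenalized intercept in place of centered columns. Supports do not count the intercept.

A sequence $\lambda_n$, possibly data-dependent, has the *oracle property* if two things hold. With probability tending to one, the solution is unique and has support $S$. In addition, $\|\hat\beta(\lambda_n)-\hat\beta^{\rm or}\|_2=o_P(n^{-1/2})$.

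Define
$$
L=\log\log n,\qquad \ell=\max\{\log q,L\},\qquad \tau_j=\log\frac{\hat k_j}{n-\hat k_j},\qquad \tau_*=\min_{j\notin S}|\tau_j|.
$$
Thus $\tau_*$ describes the most balanced cut of a non-associated variable. Its law is given in Theorem 3. For $u\in[0,1]$, let
$$
g(u)=\max\{\kappa x+\kappa'x':x^2+x'^2\le1,\ x\ge\sqrt u\}=
\begin{cases}1,&u\le\kappa^2,\\ \kappa\sqrt u+\kappa'\sqrt{1-u},&u>\kappa^2,\end{cases}
$$
so that $\kappa\le g\le1$. Set
$$
\Lambda_n=\frac{g(L/\ell)}{\cosh(\tau_*/2)}\sqrt{\frac{v\ell}{2n}}.
$$

**Theorem 1 (Critical penalty).** *Assume Conditions 1–3 and use Gini or entropy cuts. There is $\lambda_0>0$ such that, for each $\epsilon\in(0,1)$, the following hold with probability tending to one.*

1. *For all $0<\lambda\le(1-\epsilon)\Lambda_n$, every solution includes a non-associated variable.*
2. *For all $(1+\epsilon)\Lambda_n\le\lambda\le\lambda_0$, the solution is unique and has support $S$ and the correct signs. Uniformly on this range,*
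$$
\hat\beta(\lambda)=\hat\beta^{\rm or}-\lambda\,\mathcal I^{-1}\varsigma+O(\lambda^2)+O_P(L/n). \tag{2}
$$

By Theorem 3, $\tau_*\to\infty$ in probability if $q=o(\log n)$, and $\tau_*\to0$ in probability if $q/\log n\to\infty$. This gives three regimes.

| Number of non-associated variables | Critical penalty, up to a factor $1+o_P(1)$ |
|---|---|
| $q=o(\log n)$ | $\kappa\sqrt{2vL/n}\;e^{-\tau_*/2}$ |
| $q\sim(\log n)^b$ with $1<b<\kappa^{-2}$ | $(\kappa+\kappa'\sqrt{b-1})\sqrt{vL/(2n)}$ |
| $q\ge(\log n)^{1/\kappa^2}$ | $\sqrt{v\log q/(2n)}$ |

The last entry is $\sqrt{2\log q}$ standard deviations of the score of a balanced indicator. In that regime end cuts no longer help to first order. In the first regime the critical penalty can be far below $n^{-1/2}$, and then the bias in (2) can be made negligible.

**Theorem 2 (Oracle threshold).** *In the setting of Theorem 1, suppose that*
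$$
q\,\frac{\log\log\log n}{\log n}\to\gamma\in[0,\infty].
$$

1. *For each fixed $R$, the probability that some solution, at any $\lambda$, has support $S$ and lies within $R/\sqrt n$ of $\beta^*$ is at most $e^{-\gamma}+o(1)$.*
2. *At $\lambda_n=(n\log\log\log n)^{-1/2}$, the solution is unique with support $S$ with probability $e^{-\gamma}+o(1)$. On that event it equals $\hat\beta^{\rm or}+o_P(n^{-1/2})$.*
3. *If $\gamma=\infty$, the infimum of $\|\hat\beta(\lambda)-\beta^*\|_2$ over all solutions with support $S$ is $(1+o_P(1))\|\mathcal I^{-1}\varsigma\|_2\Lambda_n$.*

*Consequently, a sequence of penalties with the oracle property exists if and only if $q=o(\log n/\log\log\log n)$.*

The triple logarithm has a simple source. Maximizing over cuts inflates the standardized score of a non-associated variable to order $\sqrt L$. To offset this, its smaller group must hold at most about $n/L$ observations. That fails with probability about $\log L/\log n$ for each variable.

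## 3 Estimating Threshold Points Using CART and the Gain Ratio

Let $\mathcal F$ be the $\sigma$-field generated by the responses and the associated covariates.

**Theorem 3 (Local law of a noise cut).** *Assume Conditions 1 and 2, use Gini or entropy cuts, and fix $h_0>0$. For $j\notin S$,*
$$
\mathbb P(|\tau_j|\le h\mid\mathcal F)=(1+o(1))\frac h{\log n},
$$
*uniformly over $h_0\le h\le\log n$ and over samples with $|\bar y-\pi|\le n^{-1/3}$. Hence, uniformly over these $h$ and all $q\ge1$,*
$$
\mathbb P(\tau_*>h)=(1-h/\log n)^q+o(1). \tag{3}
$$

For example, let $q$ be fixed and $\lambda=n^{-\zeta}$ with $1/2<\zeta<1$. Theorems 1 and 3 show that the probability of exact selection tends to $(2-2\zeta)^q$.

CART's preference for end cuts is weak, since a fraction of order $1/\log n$ of the noise variables still receive balanced cuts. The *gain-ratio cut* has a stronger preference. It takes $\hat k_j$ to be the smallest maximizer of $D_{jk}/H(k/n)$ over $1\le k<n$, with $\phi=H$.

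**Theorem 4 (Gain ratio).** *Assume Conditions 1–3 and use gain-ratio cuts in (1).*

1. *Suppose $\log q\le n^{1-\delta}$ for a fixed $\delta\in(0,1)$. There are $C,\lambda_0>0$ such that, with probability tending to one, the conclusions of Theorem 1(2) hold for all $C\ell/n\le\lambda\le\lambda_0$.*
2. *Suppose $q\ge\log n$. There is $c>0$ such that, with probability tending to one, every solution at every $\lambda\le c\log q/n$ includes a non-associated variable.*

*Consequently, a sequence of penalties with the oracle property exists if and only if $\log q=o(\sqrt n)$.*

## 4 Discussion and Conclusion

In the setting studied here, the penalty required by Lin et al. (2022) can be lowered to $\Lambda_n$ and, to first order, no further. The splitting rule matters for selection even though all three rules locate the true cuts accurately enough.

The results are asymptotic at a fixed parameter. As with other oracle properties, they should not be read as uniform over vanishing coefficients (Leeb and Pötscher, 2008). We make no finite-sample claim. In particular, the gain ratio of a true cut must beat a noise level of order $1/\log n$, which may require a very large sample. We do not cover standardized columns, minimum leaf sizes, several cuts per variable, dependent covariates, or the bagged cuts in the simulations of Lin et al.

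## Supplementary Material: Proofs

Constants $c,C>0$ may depend on the law of $(X_S,y)$ and may change between lines. We write w.h.p. for "with probability tending to one". We use two published results.

- **Hoeffding (1963, Theorem 4).** The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. Hence the Hoeffding and Bernstein bounds hold without replacement.
- **Komlós, Major and Tusnády (1976).** Independent Bernoulli$(\pi)$ variables $\xi_i$ can be coupled with a Brownian motion $W$ so that $\max_{k\le n}|\sum_{i\le k}(\xi_i-\pi)-\sigma W(k)|\le C\log n$ with probability $1-O(1/n)$.

### S1 Permutation sums

Write $m_k=\min(k,n-k)$, $w_k^2=k(n-k)/n$ and $\rho_k=\log\{k/(n-k)\}$. Then $m_k/2\le w_k^2\le m_k$ and $w_k=\sqrt n/\{2\cosh(\rho_k/2)\}$.

For $a\in\mathbb R^n$, let $A_{jk}(a)$ be the sum of $a_i-\bar a$ over the $k$ observations with the smallest $X_j$. Let $V_{jk}(a)=A_{jk}(a)/w_k$. We drop $j$ when treating one variable. Given $\mathcal F$, the orderings of the non-associated variables are independent uniform permutations.

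**Lemma 1.** *Let the ordering be uniform and $|a_i-\bar a|\le B$, where $B\ge1$.*

*(a) For $m\le n/2$, $\mathbb P(\max_{k\le m}|A_k(a)|\ge x)\le2e^{-x^2/(8B^2m)}$. For $2\le M\le n$,*
$$
\mathbb P\Big(\max_{m_k\le M}|V_k(a)|\ge x\Big)\le C(\log M)\,e^{-x^2/(32B^2)}.
$$

*(b) Suppose also that $\sum_i(a_i-\bar a)^2\le n$. For $\epsilon\in(0,1)$ there is $C=C(\epsilon,B)$ such that, if $M\le n/2$ and $C\le x\le\sqrt M/C$, then*
$$
\mathbb P\Big(\max_{m_k\ge M}|V_k(a)|\ge x\Big)\le C\log(n/M)\,e^{-(1-\epsilon)x^2/2}.
$$

*Proof.* (a) As in Serfling (1974), $(n-m)A_k/(n-k)$ is a martingale for $k\le m$. It ends at $A_m$, and its modulus is at least $|A_k|/2$. Doob's inequality and $\mathbb Ee^{tA_m}\le e^{mB^2t^2/2}$ give the first bound. The second follows by using dyadic blocks from both ends.

(b) Let $K\sim\operatorname{Bin}(n,k/n)$ be independent of the ordering. Then $A_K$ is distributed as $\sum_i(a_i-\bar a)(\xi_i-k/n)$ with independent Bernoulli$(k/n)$ variables $\xi_i$. Its variance is at most $w_k^2$. Also $|A_K-A_k|\le B|K-k|$, and $\mathbb P(|K-k|\le2w_k)\ge3/4$. For $x>2B$, Bernstein's inequality gives
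$$
\mathbb P(|V_k|\ge x)\le\frac83\exp\Big\{-\frac{(x-2B)^2}{2+2Bx/(3w_k)}\Big\}.
$$
Put $\eta=\epsilon/4$ and $\delta=\eta^2/(8B^2)$. Cover the integers in $[M,n/2]$ by at most $C\log(n/M)$ blocks $[k,(1+\delta)k]$. Apply the last display at each left endpoint, with $(1-\eta)x$ in place of $x$. By (a), an increment within the block exceeds $\eta xw_k$ with probability at most $2e^{-x^2/2}$. Since $w_k$ increases up to $n/2$, a union bound and symmetry finish the proof. ∎

Since $q\log n\le e^{2\ell}$, part (a) shows that every $\mathcal F$-measurable vector $a$ whose entries are w.h.p. bounded by a constant satisfies
$$
\max_{j\notin S}\max_k|V_{jk}(a)|\le C\sqrt\ell\quad\text{w.h.p.} \tag{4}
$$

Let $\hat\sigma^2=\bar y(1-\bar y)$ and $e=(y-\bar y)/\hat\sigma$. We have $D_k=D(k/n,A_k(y)/n)$, where
$$
D(t,\alpha)=\phi(\bar y)-t\,\phi\Big(\bar y+\frac\alpha t\Big)-(1-t)\,\phi\Big(\bar y-\frac\alpha{1-t}\Big).
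$$
This function is jointly convex, because the perspective of a concave function is concave.

For Gini, $nD_k=2\hat\sigma^2V_k(e)^2$, and we set $Q_k=|V_k(e)|$. For entropy we set $Q_k=\sqrt{2nD_k}$. In both cases $\hat k$ maximizes $Q_k$.

For entropy, $nD_k=k\,\mathrm{kl}(\bar y_{\rm L},\bar y)+(n-k)\,\mathrm{kl}(\bar y_{\rm R},\bar y)$, where kl is the Bernoulli divergence. When $\bar y$ is near $\pi$, we have $\mathrm{kl}(\bar y+d,\bar y)\le d^2/\hat\sigma^2$ and $|2\,\mathrm{kl}(\bar y+d,\bar y)-d^2/\hat\sigma^2|\le C|d|^3$. So for both impurities,
$$
Q_k\le\sqrt2\,|V_k(e)|,\qquad \big|Q_k-|V_k(e)|\big|\le C\,V_k(e)^2/\sqrt{m_k}. \tag{5}
$$

### S2 Proof of Theorem 3

Let $U$ be the stationary Ornstein–Uhlenbeck process with covariance $e^{-|x-x'|/2}$, and write $\mathcal M(J)=\max_J|U|$. Part (c) below is a version of the near-uniformity found by Samorodnitsky and Shen (2012). We prove the form that we need.

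**Lemma 2.** *(a) Let $J,J'\subset[-T,T]$ be compact sets at distance at least $b$, where $J$ is an interval and $0<b\le1\le T$. Then $\mathbb P(|\mathcal M(J)-\mathcal M(J')|\le\eta)\le C\eta\sqrt{T+1/b}$. In particular, $|U|$ almost surely has a unique maximizer $\theta_T$ on $[-T,T]$.*

*(b) For $\delta\in(0,1)$ there is $c>0$ such that $\mathbb P(\mathcal M([-T,T])^2\le2(1-\delta)\log T)\le e^{-T^c}$ for large $T$.*

*(c) As $T\to\infty$, $\mathbb P(|\theta_T|\le h)=(1+o(1))h/T$ uniformly in $0<h\le T$.*

*Proof.* (a) Let $f$ equal $1$ on $J$ and fall linearly to $0$ at distance $b$ from $J$. Its Cameron–Martin norm satisfies $\|f\|^2=\int(f'^2+f^2/4)\le C(T+1/b)$. Write $U=U_0+Zf/\|f\|$, with $Z$ standard normal and independent of $U_0$. Given $U_0$, the value $\mathcal M(J')$ is fixed, and each of $\max_JU$ and $\max_J(-U)$ has density at most $\|f\|$. This proves the bound. Uniqueness follows by considering disjoint rational intervals.

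(b) Sample $U$ at a large fixed spacing $d$. Given the earlier values, each value is normal with variance $1-e^{-d}$. Whatever its mean, its square exceeds $2(1-\delta)\log T$ with probability at least $T^{-1+\delta/3}$. Multiplying the complementary bounds over the $\lfloor2T/d\rfloor$ samples proves (b).

(c) Call $x$ a $d$-peak if it is the strict maximizer of $|U|$ on $[x-d,x+d]$. The $d$-peaks form a stationary point process with intensity $\nu(d)\le1/d$.

If $\theta_T$ is at distance at least $d$ from $\pm T$, it is a $d$-peak. So an interval $J\subset[-T,T]$ at that distance from $\pm T$ satisfies $\mathbb P(\theta_T\in J)\le|J|\nu(d)$. Conversely, any $(T+h)$-peak in $[-h,h]$ equals $\theta_T$. Thus, for $h<T$,
$$
2h\,\nu(T+h)\le\mathbb P(|\theta_T|\le h)\le2h\,\nu(T-h). \tag{6}
$$

Fix $N$, and remove $N-1$ gaps of length $\sqrt T$ from $[-T,T]$ so as to leave $N$ equal blocks. By the bound just proved, the gaps contain $\theta_T$ with probability $O(N^2/\sqrt T)$. By the Markov property and the convergence of the transition law to $N(0,1)$, the block maxima are within $o(1)$ in total variation of an i.i.d. sequence. They have no ties, so each block contains $\theta_T$ with probability $1/N+o(1)$. Hence $\theta_T/T$ converges in law to the uniform distribution on $[-1,1]$.

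This proves (c) when $h/T$ is bounded away from zero. Putting $h=xT$ in (6), and letting $T\to\infty$ and then $x\to0$, gives $2d\,\nu(d)\to1$ as $d\to\infty$. Now (6) proves (c) when $h/T\to0$. ∎

We turn to the theorem. Condition on $\mathcal F$, with $|\bar y-\pi|\le n^{-1/3}$. Put $k_0=\lceil(\log n)^{20}\rceil$, $T=\rho_{n-k_0}\sim\log n$ and $\eta=(\log n)^{-5}$.

*Step 1: coupling.* Draw independent Bernoulli$(\pi)$ labels. Correct their total to $n\bar y$ by flipping a uniformly chosen set of zeros, or of ones. The result is exchangeable with the required total, so it has the law of the ordered responses.

The following statements hold with probability $1-O(1/n)$.

- There are at most $2n^{2/3}$ flips. Their positions are exchangeable, so by Bernstein's inequality they change each $A_k(y)$ by at most $C(n^{-1/6}\sqrt{m_k\log n}+\log n)$.
- By the Komlós–Major–Tusnády coupling, the centered sums before flipping are within $C\log n$ of $\sigma\{W(k)-kW(n)/n\}=\sigma w_kU(\rho_k)$. Here $U$ is the standardized Brownian bridge in logit time, which is the process of Lemma 2.
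- On $[-T-1,T+1]$ we have $|U|\le C\sqrt{\log n}$, and the increments of $U$ over distances up to $2/k_0$ are at most $C\sqrt{\log n/k_0}$.

Together with (5) and $\hat\sigma/\sigma=1+O(n^{-1/3})$, these give
$$
\big|Q_k-|U(x)|\big|\le\eta\quad\text{whenever }m_k\ge k_0\text{ and }|x-\rho_k|\le2/k_0. \tag{7}
$$
These neighborhoods of the $\rho_k$ cover $[-T,T]$. By Lemma 2(b), for all fixed $\delta\in(0,1)$ and $N$,
$$
\mathbb P\Big(\max_{m_k\ge k_0}Q_k^2\le2(1-\delta)L\Big)=O\big((\log n)^{-N}\big). \tag{8}
$$

*Step 2: the trimmed maximizer.* Let $k^\circ$ be the smallest maximizer of $Q_k$ over $m_k\ge k_0$. Let $h_0\le h\le T_1:=\log n-3\log k_0$ and $b=1/T$. On the event (7), $|U(\rho_{k^\circ})|\ge\mathcal M([-T,T])-2\eta$.

Suppose that $|\rho_{k^\circ}|\le h$ and $|\theta_T|>h+b$, or that $|\rho_{k^\circ}|>h$ and $|\theta_T|\le h-b$. In either case the maxima over a central interval and over a set at distance $b$ from it differ by at most $2\eta$. By Lemma 2(a), this has probability $O(\eta\sqrt T)=o(1/\log n)$. Lemma 2(c) therefore gives
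$$
\mathbb P(|\rho_{k^\circ}|\le h)=(1+o(1))h/\log n.
$$

*Step 3: the extreme ranks.* If $|\rho_{\hat k}|\le h$, then $\hat k=k^\circ$. It remains to show that $\mathbb P(|\rho_{k^\circ}|\le h,\ \hat k\ne k^\circ)=o(h/\log n)$. Take $\delta\le1/4$. Outside the event in (8), this event implies both
$$
E_1=\Big\{\max_{m_k<k_0}Q_k^2\ge2(1-\delta)L\Big\}\quad\text{and}\quad E_2=\Big\{\max_{|\rho_k|\le h}Q_k^2\ge2(1-\delta)L\Big\}.
$$
By (5) and Lemma 1(a), $\mathbb P(E_1)\le(\log n)^{-c_1}$, where $c_1>0$ does not depend on $\delta$.

The event $E_1$ is determined by the first and last $k_0$ labels. To sample the sequence given those labels, start with an unconditioned sequence and overwrite its ends. Then restore the total by uniform flips in the middle. At most $4k_0$ entries change.

The range $|\rho_k|\le h$ is the range $m_k\ge n/(1+e^h)$, and there $m_k\ge k_0^3/2$. So the change in $V_k(e)$ on this range is $o(1)$. By (5) and Lemma 1(b),
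$$
\mathbb P(E_2\mid\text{end labels})\le C(1+h)(\log n)^{-1+2\delta}.
$$
Choosing $\delta<c_1/2$ gives $\mathbb P(E_1\cap E_2)=o(h/\log n)$.

This proves the first claim for $h\le T_1$. Monotonicity extends it to $h\le\log n$, since $T_1\sim\log n$. Finally, (3) follows from conditional independence, because $\{1-(1+o(1))x\}^q=(1-x)^q+o(1)$ uniformly in $x\in[0,1]$ and $q\ge1$. ∎

### S3 The associated variables

This section applies to all three splitting rules. The first lemma is a standard change-point argument.

**Lemma 3.** *For $j\in S$, let $k_j^*=\#\{i:X_{ij}<t_j^*\}$. Then $|\hat k_j-k_j^*|\le CL$ w.h.p.*

*Proof.* The ratio $\theta=k^*/n$ converges in probability to a point of $(0,1)$. By Condition 1, $\mathbb P(y=1\mid X_j)$ is constant on each side of $t_j^*$, with two distinct values in $(0,1)$. So $A_{k^*}(y)/n$ has a nonzero limit, and the labels on each side are in uniformly random order.

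Let $\alpha(t)$ be the piecewise linear function through $(0,0)$, $(\theta,A_{k^*}(y)/n)$ and $(1,0)$. Lemma 1(a), applied to each side, gives w.h.p.
$$
|A_k(y)-n\alpha(k/n)|\le C\sqrt{|k-k^*|L}\quad\text{for all }k. \tag{9}
$$

Let $\Psi(t,\alpha)$ denote the criterion, either $D(t,\alpha)$ or $D(t,\alpha)/H(t)$. Its value at $k^*$ is w.h.p. bounded away from zero. Since $|A_k(y)|\le m_k$, we have $D_k\le Cm_k/n$. So the criterion is at most $C/\log(1/\epsilon)$ when $m_k\le\epsilon n$. For a small fixed $\epsilon$, it follows that $\hat k/n\in[\epsilon,1-\epsilon]$ w.h.p.

By convexity, $D(t,\alpha(t))\le(t/\theta)D(\theta,\alpha(\theta))$ for $t\le\theta$, and symmetrically for $t\ge\theta$. Both $t$ and $t/H(t)$ have continuous positive derivatives on $(0,1)$. Hence, on $[\epsilon,1-\epsilon]$,
$$
\Psi(t,\alpha(t))\le\Psi(\theta,\alpha(\theta))-c|t-\theta|.
$$
On this range the group means stay away from $0$ and $1$, so $\Psi$ is Lipschitz in its second argument. Optimality of $\hat k$ and (9) give $c|\hat k-k^*|\le C\sqrt{|\hat k-k^*|L}$. ∎

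Let $\mathcal L$ be the loss in (1) restricted to $\{0\}\cup S$, and let $\mathcal L^*$ be the same loss with the true cuts. Let $\tilde\beta(\lambda)$ minimize the restricted penalized objective.

**Lemma 4.** *There is $\lambda_0>0$ such that, w.h.p. and for all $\lambda\le\lambda_0$, $\tilde\beta(\lambda)$ is unique, has the correct signs and satisfies (2). Also, uniformly over all $\lambda>0$ and all solutions of (1) with support $S$,*
$$
\lambda\le C\|\hat\beta(\lambda)-\hat\beta^{\rm or}\|_2+O_P(L/n). \tag{10}
$$

*Proof.* By Lemma 3, the gradients and Hessians of $\mathcal L$ and $\mathcal L^*$ differ uniformly by $O_P(L/n)$. All $2^{p_0}$ cells have positive probability, so $\mathcal I$ is positive definite. Hence both losses are w.h.p. strongly convex on a fixed ball around $\beta^*$, which we choose so that the slopes keep their signs on it. Both gradients at $\beta^*$ are $O_P(n^{-1/2})$.

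By convexity, $\hat\beta^{\rm or}-\beta^*=O_P(n^{-1/2})$ and $\|\tilde\beta(\lambda)-\beta^*\|_2\le C\lambda+O_P(n^{-1/2})$ for $\lambda\le\lambda_0$, if $\lambda_0$ is small. This gives uniqueness, the signs, and $\nabla\mathcal L(\tilde\beta)=-\lambda\varsigma$. Therefore
$$
\nabla\mathcal L^*(\tilde\beta)-\nabla\mathcal L^*(\hat\beta^{\rm or})=-\lambda\varsigma+O_P(L/n).
$$
Along the segment between these two points the Hessian is $\mathcal I+O(\lambda)+O_P(n^{-1/2})$, which proves (2).

A solution with support $S$ has $|\partial_1\mathcal L|=\lambda$. Since $\nabla\mathcal L^*$ is globally Lipschitz and vanishes at $\hat\beta^{\rm or}$, (10) follows. ∎

We now use the primal–dual witness argument (Wainwright, 2009). Let $r(\lambda)$ be the vector of responses minus fitted probabilities at $\tilde\beta(\lambda)$. Its entries sum to zero. The largest absolute derivative of the loss in a non-associated coordinate is therefore
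$$
G(\lambda)=\frac1n\max_{j\notin S}|A_{j\hat k_j}(r(\lambda))|.
$$
The optimality conditions give two implications for $\lambda\le\lambda_0$.

- If $G(\lambda)>\lambda$, no solution is supported within $S$.
- If $G(\lambda)<\lambda$, then $\tilde\beta(\lambda)$ is the unique solution. Indeed, all solutions share their fitted values and hence their gradient, so they all vanish outside $S$.

Let $r^0$ be the residual vector for the coefficients $\beta^*$ and the estimated cuts. Apply Gram–Schmidt to $\mathbf 1,y,r^0$ in the inner product $n^{-1}\sum_ia_ib_i$, obtaining $\mathbf 1,e,e'$. We have $\operatorname{Var}(y-\mu)=\operatorname{Cov}(y-\mu,y)=v$. So by Lemma 3, the coefficients of $r^0$ on $e$ and $e'$ converge to $\sqrt v\,\kappa$ and $\sqrt v\,\kappa'$. In particular, the entries of $e$ and $e'$ are w.h.p. bounded by a constant. Put
$$
Y_j=V_{j\hat k_j}(e),\qquad Y_j'=V_{j\hat k_j}(e').
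$$

The vector $r(\lambda)-r^0$ is constant on each of the $2^{p_0}$ estimated cells, and its entries are at most $C\lambda+o_P(1)$ in modulus. Apply (4) to $e$, $e'$ and the cell indicators. Uniformly in $\lambda\le\lambda_0$, this gives
$$
\max_{j\notin S}\big|V_{j\hat k_j}(r(\lambda))-\sqrt v\,(\kappa Y_j+\kappa'Y_j')\big|\le(C\lambda+o_P(1))\sqrt\ell. \tag{11}
$$

Finally, condition on $\mathcal F$ and on the ordered label sequences of all non-associated variables. These determine every $\hat k_j$. The order within each response class remains uniform, and $e'$ sums to zero on each class. So $A_{jk}(e')$ has conditional mean zero and conditional variance at most $Cm_k$. Hence
$$
Y_{j_0}'=O_P(1)\quad\text{for any }j_0\notin S\text{ chosen from the label sequences.} \tag{12}
$$

### S4 Proof of Theorem 1

Put
$$
\hat w=\max_{j\notin S}w_{\hat k_j}=\frac{\sqrt n}{2\cosh(\tau_*/2)},\qquad \Gamma=\max_{j\notin S}w_{\hat k_j}|\kappa Y_j+\kappa'Y_j'|.
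$$
We claim that
$$
\Gamma=\{g(L/\ell)+o_P(1)\}\,\hat w\sqrt{2\ell}. \tag{13}
$$
Given (13), equation (11) yields $G(\lambda)=\{1+O(\lambda)+o_P(1)\}\Lambda_n$ uniformly in $\lambda\le\lambda_0$. Since $\Lambda_n\to0$, the theorem then follows from Lemma 4 and the two implications above.

To prove (13), we may pass to a subsequence along which $L/\ell\to u\in[0,1]$. Theorem 3, with $h=\log n-2L$, shows that $\hat w^2/\log n\to\infty$ in probability.

*Upper bound.* Fix $R\ge1$ and $\epsilon\in(0,1)$. Put $h=R(1+\log n/q)$ and $M=\max\{ne^{-2h},\log n\}$.

By (3), and because $\tau_*<\log n$ always, we have $\mathbb P(\tau_*>h)\le e^{-R}+o(1)$. If $\tau_*\le h$, then $\hat w^2\ge ne^{-h}/4$. So $M\le4e^{-R}\hat w^2$ with probability at least $1-e^{-R}-o(1)$. On that event and (4), the variables with $m_{\hat k_j}<M$ contribute at most $Ce^{-R/2}\hat w\sqrt\ell$ to $\Gamma$, with $C$ independent of $R$.

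Consider the remaining variables. We have $\ell=o(M)$, since $M\ge ne^{-4R}$ when $q\ge\log n$, and $\ell=L$ otherwise. Also $q\log(n/M)\le2qh\le4Re^\ell$. Apply Lemma 1(b) to $e\cos\vartheta+e'\sin\vartheta$ for a fine finite net of angles $\vartheta$, and take a union bound over $j$. W.h.p., all the remaining variables satisfy
$$
Y_j^2+Y_j'^2\le2(1+\epsilon)\ell.
$$
If $u>0$, then $q$ is at most a power of $\log n$. By (8), (4) and (5), w.h.p. they also all satisfy $Y_j^2\ge2(1-\epsilon)u\ell$. This inequality is trivial if $u=0$. Their contribution to $\Gamma$ is therefore at most
$$
\sqrt{1+\epsilon}\;g\Big(u\,\frac{1-\epsilon}{1+\epsilon}\Big)\,\hat w\sqrt{2\ell}.
$$
Let $\epsilon\to0$ and $R\to\infty$.

*Lower bound when $u=1$.* Let $j_0$ attain $\hat w$. As above, (8), (4) and (5) give $|Y_{j_0}|\ge(1-o_P(1))\sqrt{2L}$. By (12), $\Gamma\ge(\kappa-o_P(1))\hat w\sqrt{2\ell}$, and $g(1)=\kappa$.

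*Lower bound when $u<1$.* Now $\ell=\log q$ for large $n$. Fix $x>\sqrt u$ and $x'\ge0$ with $x^2+x'^2<1$. Condition on $\mathcal F$, on the event that $|\bar y-\pi|\le n^{-1/3}$ and $e,e'$ are bounded. The estimates below are uniform on that event.

A uniform ordering can be generated as follows. Send each observation to a left or right group by a fair coin, and order each group uniformly. Define a tilted law $\widetilde{\mathbb P}$ by sending observation $i$ to the left with probability
$$
\tfrac12\big\{1+\sqrt{2\ell/n}\,(xe_i+x'e_i')\big\}.
$$
Because $\ell=o(n)$ and $e,e'$ are orthonormal,
$$
\mathrm{KL}(\widetilde{\mathbb P}\,\|\,\mathbb P)=(x^2+x'^2+o(1))\,\ell. \tag{14}
$$

We locate the cut under $\widetilde{\mathbb P}$. Let $K$ be the size of the left group. Chebyshev's inequality gives $K/n\to1/2$ and $(V_K(e),V_K(e'))/\sqrt{2\ell}\to(x,x')$ in probability. For $a\in\{e,e'\}$ we have the exact decomposition
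$$
V_k(a)=V_K(a)\exp(-|\rho_k-\rho_K|/2)+\tilde A_k(a)/w_k, \tag{15}
$$
where $\tilde A_k$ is the centered partial sum within the group containing position $k$. The first term is $O_P(\sqrt{\ell m_k/n})$, uniformly in $k$. Lemma 1 applies within each group, and the within-group normalization is at most $w_k$. Fix a small $\epsilon>0$ and consider three ranges.

- For $m_k\ge\epsilon n$, Lemma 1(a) gives $\max_k|\tilde A_k|=O_P(\sqrt n)$. So, uniformly,
$$
(V_k(e),V_k(e'))/\sqrt{2\ell}=(x,x')\exp(-|\rho_k|/2)+o_P(1).
$$
- For $\log n\le m_k<\epsilon n$, note that $e$ has variance $1+o_P(1)$ within each group. Lemma 1(b) bounds $|\tilde A_k(e)|/w_k$ by $(1+o_P(1))\sqrt{2L}$. So $|V_k(e)|/\sqrt{2\ell}\le\sqrt u+C\sqrt\epsilon+o_P(1)$ uniformly.
- For $m_k<\log n$, Lemma 1(a) bounds $|\tilde A_k(e)|/w_k$ by $O_P(\sqrt{\log L})$. So $Q_k=o_P(\sqrt\ell)$ uniformly, by (5).

In the first two ranges $V_k(e)/\sqrt{m_k}\to0$ uniformly in probability. There (5) gives $Q_k=(1+o_P(1))|V_k(e)|$. Choose $\epsilon$ with $\sqrt u+C\sqrt\epsilon<x$. Then the maximizer lies w.h.p. in the first range, and $\rho_{\hat k}\to0$ in probability.

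For each $\delta>0$, the event
$$
E=\Big\{w_{\hat k}(\kappa Y+\kappa'Y')\ge(\kappa x+\kappa'x'-\delta)\tfrac{\sqrt n}2\sqrt{2\ell}\Big\}
$$
therefore satisfies $\widetilde{\mathbb P}(E)\to1$. By data processing, $\widetilde{\mathbb P}(E)\log\{1/\mathbb P(E)\}\le\mathrm{KL}(\widetilde{\mathbb P}\,\|\,\mathbb P)+\log2$. With (14), this gives $\mathbb P(E)\ge q^{-x^2-x'^2-o(1)}$, so $q\,\mathbb P(E)\to\infty$.

By conditional independence, $E$ occurs w.h.p. for some $j\notin S$. Since $\hat w\le\sqrt n/2$, letting $\delta\to0$ and taking the supremum over $(x,x')$ proves the lower bound in (13). ∎

### S5 Proof of Theorem 2

We always have $\Lambda_n\ge c\sqrt{L/n}\,e^{-\tau_*/2}$. By (3), for each fixed $b>0$,
$$
\mathbb P(\tau_*>b\log L)\to e^{-b\gamma}. \tag{16}
$$

*Part 1.* By (10), any solution as described has $\lambda=O_P(n^{-1/2})$. Theorem 1(1) then forces $\Lambda_n=O_P(n^{-1/2})$ on this event, so $\tau_*\ge\log L-O_P(1)$. Apply (16) and let $b\uparrow1$.

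*Part 2.* The same argument bounds the selection probability at $\lambda_n$ by $e^{-\gamma}+o(1)$. If $\gamma<\infty$, then eventually $\ell=L$ and $\Lambda_n\le C\sqrt{L/n}\,e^{-\tau_*/2}$. For $b>1$, the event $\tau_*>b\log L$ then implies $\Lambda_n\le\lambda_n/2$ for large $n$. Apply Theorem 1(2) and (16), and let $b\downarrow1$. Lemma 4 gives the distance to $\hat\beta^{\rm or}$.

*Part 3.* By (16) with $b=1/2$, $\sqrt n\Lambda_n\to\infty$ in probability. The upper bound follows from (2) at $\lambda=(1+\epsilon)\Lambda_n$. For the lower bound, support $S$ w.h.p. requires $\lambda>(1-\epsilon)\Lambda_n$. Use the expansion in Lemma 4 when $\lambda\le\sqrt{\Lambda_n}$, and use (10) otherwise.

For the last statement, sufficiency is part 2 with $\gamma=0$. Necessity follows from part 1 along a subsequence with $\gamma>0$. ∎

### S6 Proof of Theorem 4

*Part 1.* At $k=1$ we have $nD_{j1}\ge c$ and $nH(1/n)\le1+\log n$. So the maximal gain ratio is at least $c/\log n$.

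For every $k$, we have $nH(k/n)\ge m_k\log(n/m_k)$. By (5) and (4), $nD_{jk}\le V_{jk}(e)^2\le C\ell$. Hence, w.h.p., for all $j\notin S$ the size $m=m_{\hat k_j}$ satisfies
$$
m\log(n/m)\le C\ell\log n.
$$
This first gives $m\le C\ell\log n\le n^{1-\delta/2}$. Substituting back gives $m\le C\ell$. The residuals lie in $[-1,1]$ and sum to zero, so $G(\lambda)\le C\ell/n$. The claim follows from Section S3.

*Part 2.* Here $\ell=\log q$. Put $k_1=\lceil c_0\ell\rceil=o(n)$. For small $c_0$, the first $k_1$ labels of a uniform ordering all equal the minority label with conditional probability at least $cq^{-1/2}$. So w.h.p. this happens for some $j_0\notin S$.

Let $d(t)$ be the impurity decrease from splitting off a fraction $t$ of the sample consisting only of minority labels. Then $d$ is convex, $d(0)=0$ and $d(t)\ge t\log2$. Since $H$ is strictly concave with $H(0)=0$, the ratio $d/H$ is strictly increasing.

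Any split whose smaller group has size $m\le k_1$ has impurity decrease at most $d(m/n)$. Indeed, by convexity in $\alpha$, the decrease is largest when that group is pure. Removing minority labels leaves the other group at least as far from balance as removing majority labels.

So every split with $m<k_1$ has a smaller gain ratio than the split of $j_0$ at $k_1$. Thus the cut $\hat k=\hat k_{j_0}$ has $m_{\hat k}\ge k_1$, and $H(\hat k/n)\ge H(k_1/n)$. Its optimality now gives
$$
Y_{j_0}^2\ge nD_{j_0\hat k}\ge n\,d(k_1/n)\ge k_1\log2.
$$
By (11), (12) and $w_{\hat k}^2\ge k_1/2$, w.h.p. $nG(\lambda)\ge c\ell$ for all $\lambda\le\ell/n$. This proves part 2.

If $\log q=o(\sqrt n)$, part 1 gives the oracle property for any $\lambda_n$ with $\ell/n\ll\lambda_n\ll n^{-1/2}$. Otherwise $\log q\ge c\sqrt n$ along a subsequence. There, part 2 and (10) show that w.h.p. every solution with support $S$ is at distance at least $c'/\sqrt n$ from $\hat\beta^{\rm or}$, for some $c'>0$. ∎
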